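# GLUING CUTS IN THE TSP

Claude

*Autonomous unpublished manuscript*

### (The price of sharing several sets)

## ABSTRACT

Cuts for the traveling salesman problem are often stored as hypergraph inequalities, with one term for each of several sets of cities. Applegate, Bixby, Chvátal, and Cook showed that such inequalities can be *glued* along a common set. If the remaining sets of different inequalities are disjoint, and if they leave a city uncovered on each side of the common set, then the inequalities may be added with the common term counted only once.

We ask what happens when a whole family of sets is shared. Keep the remaining sets of different inequalities disjoint, and let them leave a city uncovered in each atom of the shared family. The *price* of the family is the least coefficient on its terms that makes every such sum valid. We prove that the price is one precisely when the family consists of the cuts of a tree on its atoms, and that otherwise it is at least two. It is exactly two for all other cross-free families. It is finite precisely when the family has the consecutive ones property, and it is unbounded over such families.

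The proof for trees rests on the matroid partition theorem and also applies to shortest closed walks in arbitrary graphs glued along a tree. A small extension derives the bipartition inequalities and the regular path inequalities from the comb inequalities.

## 1 INTRODUCTION

A program that attacks the traveling salesman problem (TSP) with cutting planes soon owns a large pool of old cuts. New cuts are expensive: even the separation of comb inequalities is NP-hard [7]. It is therefore tempting to make new cuts out of old ones. Adding them up is useless, since a vector that satisfies several inequalities satisfies their sum. Applegate, Bixby, Chvátal, and Cook [1, Section 7] found something better, which they call *gluing*: under suitable conditions, a term common to all the inequalities needs to be counted only once. They report that the cuts in their pool share terms relatively often, but their theorem allows just one shared term at a time. Our question is which *collections* of terms can be shared.

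To state the answer, we need some notation. The symbol $V$ denotes a set of at least three cities, and tours are identified with their incidence vectors. A *family* is a finite list of nonempty proper subsets of $V$, with repetitions allowed; $\mathcal F+\mathcal G$ is the concatenation of two lists. For a vector $x$ indexed by pairs of cities, $x(S,V-S)$ is the sum of its components over the pairs with precisely one city in $S$. As in [1], we write
$$\delta_x(S)=x(S,V-S)-2,\qquad \mathcal F\circ x=\sum_{S\in\mathcal F}\delta_x(S),$$
and we let $\mu(\mathcal F)$ be the minimum of $\mathcal F\circ x$ over all tours. The inequality $\mathcal F\circ x\ge\mu(\mathcal F)$ is a *hypergraph inequality*.

Throughout the paper, $\mathcal C$ is a *shared* family and $\mathcal F_1,\dots,\mathcal F_m$ are *private* families. The *support* $V_i$ is the union of the members of $\mathcal F_i$, and we always assume that
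$$V_1,\dots,V_m\ \text{ are pairwise disjoint.}$$
A city is *free* if it lies in no support. The *pieces* are the families $\mathcal H_i=\mathcal C+\mathcal F_i$. (Nothing is lost by putting all of $\mathcal C$ into every piece, since additional members cannot decrease $\mu$.) We want to know when all tours satisfy
$$\lambda\,(\mathcal C\circ x)+\sum_{i=1}^m\mathcal F_i\circ x\ \ge\ \sum_{i=1}^m\mu(\mathcal H_i).\tag{1.1}$$
With $\lambda=m$, this is the sum of the inequalities of the pieces. Any smaller $\lambda$ is a gain: a vector that satisfies these $m$ inequalities as equations and has $\mathcal C\circ x>0$ violates (1.1).

The *atoms* of a family are the maximal sets of cities that none of its members splits. The *price* of $\mathcal C$ is the least $\lambda\ge0$, possibly infinite, such that all tours satisfy (1.1) for every $m$ and every choice of private families that leaves a free city in each atom of $\mathcal C$. Here we allow the atoms to be enlarged by new cities before the private families are chosen, so that the price does not depend on their sizes. Theorem 7.2 of [1] says that a family with one member has price at most one.

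Two sets $C,D$ *cross* if all four of $C\cap D$, $C-D$, $D-C$, $V-(C\cup D)$ are nonempty. They are *twins* if they are equal or complementary. We shall distinguish three classes of families, each contained in the next.

- A family is *arboreal* if there is a tree, whose nodes are the atoms of the family, such that each member is the union of the atoms on one side of an edge of the tree.
- A family is *cross-free* if no two of its members cross.
- A family $\mathcal C$ has the *consecutive ones property* if $\mu(\mathcal C)=0$.

For instance, three pairwise disjoint sets form a cross-free family, which is arboreal if and only if they do not cover $V$. Once the members containing a fixed city are complemented, the third property is the one tested by Booth and Lueker [2] and exploited in [1, Section 6]. The *blocks* of a family are the components of the graph in which two members are adjacent when they cross or are twins. The *size* of a block is the number of its members, with each class of twins counted once.

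**THEOREM 1.1** *Let $\mathcal C$ be a nonempty family.*

*(i) If $\mathcal C$ is arboreal then its price is one; otherwise its price is at least two.*

*(ii) If $\mathcal C$ is cross-free but not arboreal then its price is two.*

*(iii) The price of $\mathcal C$ is finite if and only if $\mathcal C$ has the consecutive ones property. In that case it is at most $2k+2$, where $k$ is the largest size of a block.*

*Furthermore, for every $k\ge2$, some family of $k$ sets has the consecutive ones property and price at least $k$.* □

The upper bounds in (ii) and (iii) hold even without free cities.

The earlier results known to us restrict either the pieces or what they share. On the one hand, the clique trees of Grötschel and Pulleyblank [10], the path inequalities of Cornuéjols, Fonlupt, and Naddef [5], the stars of Fleischmann [8], the bipartition inequalities of Boyd and Cunningham [3], and the binested inequalities of Naddef [11] can be viewed as built from combs that share teeth. On the other hand, [1] admits arbitrary pieces but only one shared set. Naddef and Rinaldi [12] compose inequalities for the graphical TSP by identifying vertices; to our knowledge, their results concern two vertices or vertices arranged along a path. Theorem 1.1 admits arbitrary pieces and arbitrary trees, and it shows that trees are exactly where gluing at no charge ends.

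Section 2 replaces tours with closed walks. Sections 3 and 4 prove the upper bounds of Theorem 1.1, and Section 5 proves the lower bounds. Section 6 returns to the classical inequalities. We report no computations, and our only result on facets concerns the graphical polyhedron.

## 2 CLOSED WALKS AND SHADOWS

Tours are awkward to take apart, and so we shall work with more flexible objects. A *closed walk* is a connected multigraph with all degrees even; a single vertex qualifies. Loops are discarded whenever they arise. The sum of multigraphs is obtained by adding the multiplicities of edges.

The vertices of our multigraphs will be cities and *ground points*. A ground point is a zero-one vector $z$ indexed by $\mathcal C$. It is considered to lie in a member $C$ of $\mathcal C$ if and only if $z_C=1$, and to lie in no member of a private family. The *shadow* $\pi(v)$ of a city $v$ is the ground point that lies in the same members of $\mathcal C$ as $v$. We identify each free city with its shadow.

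An edge *crosses* a set $S$ if precisely one of its ends lies in $S$. For a multigraph $W$, we let $\delta_W(S)$ be the number of edges crossing $S$, minus two, and we define $\mathcal F\circ W$ accordingly. A closed walk with vertices on both sides of $S$ has $\delta_W(S)$ even and nonnegative.

**LEMMA 2.1** *Let $W$ be a closed walk such that, for each city $v$, some vertex of $W$ lies in precisely the same members of $\mathcal H_i$ as $v$. Then $\mathcal H_i\circ W\ge\mu(\mathcal H_i)$.*

**PROOF.** Follow an Euler tour of $W$ and list each city when its representative is first reached. The resulting tour crosses no member of $\mathcal H_i$ more often than $W$ does. □

Now fix a tour $x$. Call an edge of this tour *private to $i$* if both its ends lie in $V_i$, and let $n_i(C)$ be the number of such edges that cross $C$. Since the supports are disjoint,
$$\sum_{i=1}^m n_i(C)\le\delta_x(C)+2.\tag{2.1}$$
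By *grounding* the tour, we mean replacing each of its edges $uv$ that is not private with the path $u,\pi(u),\pi(v),v$. An edge $v\pi(v)$ with $v$ in a support is called *vertical*, and an edge between two ground points is a *ground edge*. Let $A_i$ consist of the edges private to $i$ and the vertical edges at cities of $V_i$. Let $B$ consist of the ground edges.

**LEMMA 2.2** *The multigraph $W=A_1+\dots+A_m+B$ is a closed walk, and $\delta_W(S)=\delta_x(S)$ for every shared or private set $S$. Members of $\mathcal F_i$ are crossed only by edges of $A_i$.*

**PROOF.** In the path that replaces $uv$, only the middle edge can cross a shared set, and it does so precisely when $uv$ does. A member of $\mathcal F_i$ contains at most one of $u,v$, and so the path and the edge cross it equally often. The other claims are immediate. □

## 3 GLUING: TREES

Here is the positive half of Theorem 1.1(i).

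**THEOREM 3.1** *If $\mathcal C$ is arboreal and each of its atoms includes a free city, then*
$$\mu(\mathcal C+\mathcal F_1+\dots+\mathcal F_m)\ \ge\ \sum_{i=1}^m\mu(\mathcal C+\mathcal F_i).\qquad\square$$

The argument has little to do with hypergraphs. For a connected graph $G$ with nonnegative edge-lengths $\ell$, let $\tau(G)$ be the least length of a spanning closed walk made of edges of $G$, and call the walks of this length *optimal*. The *graphical polyhedron* of $G$ [5] is the convex hull of the multiplicity vectors of all its spanning closed walks. It is full-dimensional, since two copies of any edge may be added to any walk.

**THEOREM 3.2** *Let $G$, with nonnegative edge-lengths $\ell$, be the union of connected graphs $G_1,\dots,G_m$, where $m\ge2$ and every two of these graphs have precisely the vertices and edges of a tree $\Lambda$ in common. Then*
$$\tau(G)\ \ge\ \sum_{i=1}^m\tau(G_i)-2(m-1)\,\ell(\Lambda).\tag{3.1}$$
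*Suppose in addition that $\ell(\Lambda)>0$, that each $G_i$ has an optimal walk using every edge of $\Lambda$ at least twice, and that each inequality $\ell^Tx\ge\tau(G_i)$ defines a facet of the graphical polyhedron of $G_i$. Then (3.1) is an equation, and $\ell^Tx\ge\tau(G)$ defines a facet of the graphical polyhedron of $G$.* □

Both theorems come from one lemma, whose setting is as follows. Let $\Lambda$ be a tree with vertex-set $Z$, and let $Z,U_1,\dots,U_m$ be pairwise disjoint. Let $A_i$ be a multigraph on $Z\cup U_i$, let $B$ be a multiset of edges of $\Lambda$, and assume that all degrees in $W=A_1+\dots+A_m+B$ are even. The vertices of odd degree in $A_i$ lie in $Z$. Hence there is a unique set $O_i$ of edges of $\Lambda$ such that all degrees in $A_i+O_i$ are even.

**LEMMA 3.1** *If $W+O_1+\dots+O_m$ is connected as a multigraph on $Z\cup U_1\cup\dots\cup U_m$, then there are multisets $B_1,\dots,B_m$ of edges of $\Lambda$ such that each $A_i+B_i$ is a closed walk with vertex-set $Z\cup U_i$ and*
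$$\sum_{i=1}^m B_i(e)\le B(e)+2(m-1)\quad\text{for every edge $e$ of }\Lambda.\tag{3.2}$$

**PROOF.** As a first attempt, set $B_i(e)=1$ if $e\in O_i$ and $B_i(e)=2$ otherwise. Each $A_i+B_i$ is now a closed walk. Let $D$ be the set of edges that occur in $B+O_1+\dots+O_m$. This multigraph lies in a tree and has all degrees even, and so each of its edges has multiplicity at least two. It follows that (3.2) holds on $D$.

Let $E$ be the set of the remaining edges of $\Lambda$. For each edge of $E$, we must find one walk that can give up both its copies. That is, we need a partition of $E$ into sets $R_1,\dots,R_m$ such that each $A_i+(\Lambda-R_i)$ is connected.

The hypothesis implies that every component of $A_i$ meets $Z$, so that $A_i+\Lambda$ is connected, as the first attempt required. The subsets $R$ of $E$ for which $A_i+(\Lambda-R)$ is connected are the independent sets of a cographic matroid. Its rank function is
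$$r_i(X)=|X|+1-c_i(X),$$
where $c_i(X)$ is the number of components of $A_i+(\Lambda-X)$. By the matroid partition theorem [6], $E$ can be partitioned into sets $R_i$, with $R_i$ independent in the $i$-th matroid, if and only if
$$\sum_{i=1}^m r_i(X)\ge|X|\quad\text{for all }X\subseteq E.$$
To verify this condition, consider the $|X|+1$ components of $\Lambda-X$. The multigraph $A_i$ merges them into $c_i(X)$ classes, and a forest with $r_i(X)$ edges has the same effect. Since $D\subseteq\Lambda-X$, the hypothesis guarantees that these $m$ forests together connect all $|X|+1$ components. Hence they have at least $|X|$ edges in all. □

The last step is a relative of the multiple exchange property of matroid bases due to Greene and Magnanti [9].

**PROOF OF THEOREM 3.1.** Ground an arbitrary tour $x$. The shadows correspond to the atoms of $\mathcal C$, and so they are the nodes of the tree $\Lambda$ that represents $\mathcal C$. All of them lie on $W$, since each atom includes a free city. Replace every ground edge with the path in $\Lambda$ between its ends; this changes no $\delta_W(S)$. Now apply Lemma 3.1 with $U_i=V_i$ and write $W_i=A_i+B_i$.

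A member $C$ of $\mathcal C$ is crossed by a single edge $e$ of $\Lambda$, and (3.2) gives
$$\sum_i\delta_{W_i}(C)=\sum_i n_i(C)+\sum_iB_i(e)-2m\le\sum_i n_i(C)+B(e)-2=\delta_W(C).$$
In addition, $\mathcal F_i\circ W_i=\mathcal F_i\circ x$ by Lemma 2.2. Hence
$$\sum_{i=1}^m\mathcal H_i\circ W_i\ \le\ \mathcal C\circ W+\sum_{i=1}^m\mathcal F_i\circ x.\tag{3.3}$$
Lemma 2.1 applies to $W_i$, with each city outside $V_i$ represented by its shadow. Since $\mathcal C\circ W=\mathcal C\circ x$, the theorem follows. □

**PROOF OF THEOREM 3.2.** Take an optimal walk of $G$. Let $B$ be its part in $\Lambda$ and let $A_i$ be its part in the other edges of $G_i$. Lemma 3.1 yields (3.1).

Under the additional assumptions, let $P_j$ be an optimal walk of $G_j$ that contains $2\Lambda$. For every optimal walk $Q$ of $G_i$, the multigraph
$$Q+\sum_{j\ne i}(P_j-2\Lambda)$$
is a spanning closed walk of $G$, because each component of $P_j-2\Lambda$ meets $\Lambda$. Its length is the right-hand side of (3.1).

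Now let a linear function $a^Tx$ be constant on the optimal walks of $G$. The walks just constructed show that its restriction to $G_i$ is constant on the optimal walks of $G_i$. Hence $a=\alpha_i\ell$ on $G_i$ for some number $\alpha_i$. Since $\ell(\Lambda)>0$, all the $\alpha_i$ are equal. Thus $a$ is a multiple of $\ell$, and the face in question is a facet. □

## 4 GLUING: CONSECUTIVE ONES

In this section, no free cities are required. When $\mathcal C$ has the consecutive ones property, each of its blocks can be charged separately, at a rate that does not depend on the number of pieces.

**THEOREM 4.1** *Let $\mathcal C$ have the consecutive ones property. For each member $C$, set $\lambda_C=2$ if its block has size one, and $\lambda_C=2k+2$ if its block has size $k\ge2$. Then every tour $x$ satisfies*
$$\sum_{C\in\mathcal C}\lambda_C\,\delta_x(C)+\sum_{i=1}^m\mathcal F_i\circ x\ \ge\ \sum_{i=1}^m\mu(\mathcal H_i).\qquad\square$$

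To treat the blocks separately, we shall reroute the ground edges so that each of them crosses members of only one block. The next two lemmas serve this purpose. They belong to the standard theory of systems of splits, which goes back to Buneman [4]. The *sides* of a set $D$ are $D$ and $V-D$.

**LEMMA 4.1** *Let $K$ be a block of $\mathcal C$ and let $D$ be a member outside $K$. Then one side of $D$, its far side, lies in an atom of $K$, and the other, its near side, is split by every member of $K$. The far sides of all the members of any one block other than $K$ lie in the same atom of $K$.*

**PROOF.** Let $C\in K$. Since $C$ and $D$ neither cross nor are twins, precisely one side of $D$ is contained in a side of $C$. Twins in $K$ select the same side of $D$. So do crossing members $C,C'$ of $K$, for otherwise a side of $C$ and a side of $C'$ would cover $V$. This proves the first claim. If $D$ and $D'$ cross or are twins then their far sides intersect, which proves the second. □

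Call a ground point *sound* if

- on each block, it agrees with the shadow of some city, and
- on each pair of members of $\mathcal C$, it agrees with the shadow of some city.

For a sound point $z$, let $\gamma_K(z)$ be the ground point that agrees with $z$ on $K$ and lies on the near side of every member outside $K$. We call these points the *gates* of $K$; there is one gate for each atom of $K$. A *$K$-step* is an edge between two gates of $K$. It crosses no member outside $K$.

**LEMMA 4.2** *Each edge between sound points can be replaced with a path of steps that has the same ends and crosses every member of $\mathcal C$ equally often.*

**PROOF.** First we check that gates are sound. On a block $K'$ other than $K$, a gate of $K$ agrees with every city outside the atom of $K$ that contains the far sides of $K'$. The condition on pairs holds for $C\in K$ and $D\notin K$ because $C$ splits the near side of $D$. It holds for $D,D'\notin K$ because the near side of $D$, being split by $K$, is not contained in the far side of $D'$.

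Now let distinct sound points $p,q$ differ on a block $K$. They cannot both lie on the far side of a member $D$ outside $K$, since the condition on pairs would then make them agree on $K$. Hence the path $p,\gamma_K(p),\gamma_K(q),q$ crosses each member of $\mathcal C$ as often as $pq$ does. Its middle edge is a $K$-step. Each of the other two edges crosses fewer members than $pq$, and induction completes the proof. □

**PROOF OF THEOREM 4.1.** For each $i$, ground the tour $x$ as if $V_i$ were the only support, and reroute the ground edges by Lemma 4.2. This produces a closed walk $W_i$ that satisfies the hypothesis of Lemma 2.1 and has $\delta_{W_i}(S)=\delta_x(S)$ for all $S$ in $\mathcal H_i$. A member $C$ of a block $K$ is crossed only by $K$-steps and by $n_i(C)$ private edges.

For each block $K$, we shall alter the $K$-steps of these walks, keeping them closed walks and losing no vertices, so that
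$$\sum_{i=1}^m K\circ W_i\le\sum_{C\in K}\lambda_C\,\delta_x(C).\tag{4.1}$$
These alterations affect neither the other blocks nor the private families, and so the theorem will follow from Lemma 2.1. If $K\circ x=0$ then (4.1) holds already. Hence we may assume that $K\circ x>0$.

*Case 1: $K$ has size one.*

There are two gates, and all $K$-steps are parallel. In each $W_i$, delete them in pairs until at most two remain. Now $\delta_{W_i}(C)\le n_i(C)$ for every $C$ in $K$. Since $\delta_x(C)\ge2$, inequality (2.1) gives
$$\sum_i\delta_{W_i}(C)\le\delta_x(C)+2\le2\,\delta_x(C).$$

*Case 2: $K$ has size $k\ge2$.*

Call a member $C$ of $K$ *intact* if $\delta_x(C)=0$ and *broken* otherwise. Let $I$ be the set of subscripts $i$ with $n_i(C)>0$ for some intact $C$. The intact members form at most $k-1$ classes of twins, and so $|I|\le2k-2$ by (2.1). We leave the walks $W_i$ with $i\in I$ alone. They contribute at most $(2k-2)\,K\circ x$ to the left-hand side of (4.1).

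For $i\notin I$, we shall arrange that
$$\delta_{W_i}(C)\le2n_i(C)\quad\text{for all }C\in K.\tag{4.2}$$
If $W_i$ has no $K$-steps, then this holds already. Otherwise, remove all its $K$-steps and insert

- a cycle through all the gates of $K$ that crosses each member of $K$ twice, which exists by the consecutive ones property, and
- for each edge $uv$ private to $i$, the edge between $\gamma_K(\pi(u))$ and $\gamma_K(\pi(v))$.

The cycle keeps the multigraph connected. To check the degrees, fix a gate $g$ and consider the set of all vertices that agree with $g$ on $K$. The old walk crosses this set an even number of times, and it does so only by private edges and by the $K$-steps at $g$. Hence the number of old $K$-steps at $g$ has the parity of the number of private edges crossing the set, and so does the number of new ones. Thus the new $W_i$ is a closed walk, and it satisfies (4.2) with equality.

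By (4.2), the walks with $i\notin I$ contribute at most zero for each intact member. For each broken member $C$, they contribute at most $2(\delta_x(C)+2)\le4\,\delta_x(C)$. Altogether, the left-hand side of (4.1) is at most $(2k+2)\,K\circ x$. □

## 5 WHY THE PRICE CANNOT BE LOWER

For lower bounds, we need only very simple pieces, whose sole effect is to force prescribed edges into the tour. In this section, $Z$ is the set of atoms of $\mathcal C$, and $\mathcal C$ is viewed as a family of subsets of $Z$. For a multiset $\Gamma$ of edges on $Z$, let $f(\Gamma)$ be the least value of $\mathcal C\circ W$ over all closed walks $W$ that span $Z$ and contain $\Gamma$.

**LEMMA 5.1** *If a closed walk $W$ spans $Z$, contains $\Gamma_1+\dots+\Gamma_m$, and has $\mathcal C\circ W>0$, then the price of $\mathcal C$ is at least $\sum_i f(\Gamma_i)\,/\,(\mathcal C\circ W)$.*

**PROOF.** For each edge $e=pq$ of each $\Gamma_i$, add new cities $p_e$ and $q_e$ to the atoms $p$ and $q$. Put $M$ copies of $\{p_e,q_e\}$ into $\mathcal F_i$, where $2M\ge\max_i f(\Gamma_i)$. The supports are disjoint, and the old cities are free.

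A tour that misses one of the edges $p_eq_e$ with $e\in\Gamma_i$ has $\mathcal F_i\circ x\ge2M$. A tour that uses all of them turns, when the atoms are shrunk, into a closed walk containing $\Gamma_i$. Hence $\mu(\mathcal H_i)\ge f(\Gamma_i)$.

On the other hand, follow an Euler tour of $W$. List $p_e,q_e$ when $e$ is traversed from $p$ to $q$, and list the old cities of each atom when that atom is first reached. The resulting tour has $\mathcal C\circ x\le\mathcal C\circ W$ and $\mathcal F_i\circ x=0$ for all $i$. Substitute it into (1.1). □

**LEMMA 5.2** *If $\mathcal C$ is not arboreal, then there are $\Gamma_1$ and $\Gamma_2$ with*
$$f(\Gamma_1)=f(\Gamma_2)=f(\Gamma_1+\Gamma_2)>0.$$

**PROOF.** We use induction on $|Z|$; all families with $|Z|\le2$ are arboreal. By a *dumbbell*, we mean a closed walk $W_X+W_Y+2uv$, where $Z$ is partitioned into $X$ and $Y$ with $u\in X$ and $v\in Y$, and where $W_X,W_Y$ are closed walks with vertex-sets $X,Y$. Choose a dumbbell $W$ that minimizes $c=\mathcal C\circ W$.

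*Case 1: $c>0$.*

Set $\Gamma_1=2uv$ and $\Gamma_2=W_X+W_Y$. It suffices to show that $f(\Gamma_1)\ge c$ and $f(\Gamma_2)\ge c$.

Consider a spanning closed walk that contains $\Gamma_1$. If the removal of $\Gamma_1$ disconnects it, then it is a dumbbell. Otherwise, what remains is a closed walk. Skipping all the visits of this walk to $u$ and then restoring $\Gamma_1$, we get a dumbbell that crosses no member more often. Hence $f(\Gamma_1)\ge c$.

A spanning closed walk that contains $\Gamma_2$ has at least two further edges between $X$ and $Y$. Take one that crosses the fewest members of $\mathcal C$. Two copies of it form a dumbbell with $\Gamma_2$, and so $f(\Gamma_2)\ge c$.

*Case 2: $c=0$.*

Every member of $\mathcal C$ is crossed twice by $W$, and so it splits precisely one of $X$, $Y$, $\{u,v\}$. The members that split $X$ induce a family on $X$ whose atoms are single points, and the same is true for $Y$. If both these families were arboreal, then their two trees, joined by $uv$, would show that $\mathcal C$ is arboreal. Hence we may assume that the family on $X$ is not arboreal.

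Let $f_X$ be its counterpart of $f$. For every multiset $\Gamma$ of edges on $X$, we have $f(\Gamma)=f_X(\Gamma)$. One inequality follows by collapsing $Y$ into $u$, and the other by appending $W_Y+2uv$ to a closed walk on $X$. The induction hypothesis now supplies $\Gamma_1$ and $\Gamma_2$. □

**LEMMA 5.3** *Let $k\ge2$ and $Z=\{0,1,\dots,k+1\}$. Let $\mathcal C$ consist of $C=\{1,\dots,k\}$ and the sets $P_j=\{0,\dots,j\}$ with $1\le j<k$. Then $\mathcal C$ has the consecutive ones property and price at least $k$.*

**PROOF.** The natural order exhibits the consecutive ones property. Consider any spanning closed walk $W_0$ with $\mathcal C\circ W_0=0$, and call a set *tight* if $W_0$ crosses it precisely twice. Complements of tight sets are tight. By submodularity of the cut function, if two tight sets intersect and do not cover $Z$, then their intersection is tight.

Intersecting $C$ with the sets $P_j$ and their complements, and then intersecting the results, we find that every interval contained in $C$ is tight. So are $\{0\}=P_1-C$ and $\{k+1\}=(Z-P_{k-1})-C$, as well as $\{0,1\}$ and $\{k,k+1\}$. Thus all vertices have degree two in $W_0$, and every two consecutive integers are adjacent. Each edge $\{j,j+2\}$ with $0\le j<k$ has an end in $C$, whose two neighbors are already accounted for. Hence $W_0$ contains none of these edges.

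Let $\Gamma_1,\dots,\Gamma_k$ consist of these $k$ edges, one each. We have shown that $f(\Gamma_i)\ge2$ for all $i$. Together with $\{0,1\}$ and $\{k,k+1\}$, the $k$ edges form a cycle $W$ through $Z$ that crosses each $P_j$ twice and crosses $C$ four times. Hence $\mathcal C\circ W=2$, and Lemma 5.1 applies. □

**PROOF OF THEOREM 1.1.** The upper bounds are Theorems 3.1 and 4.1; note that all blocks of a cross-free family have size one. Every nonempty family has price at least one, by Lemma 5.1 with $m=1$, with $\Gamma_1$ consisting of four copies of an edge, and with $W$ attaining $f(\Gamma_1)$. A family that is not arboreal has price at least two, by Lemmas 5.1 and 5.2.

If $\mu(\mathcal C)>0$, then take all the private families empty. Now (1.1) requires $\lambda\mu(\mathcal C)\ge m\,\mu(\mathcal C)$ for every $m$, and so the price is infinite. The final claim is Lemma 5.3. □

We do not know a formula for the price of a family that has the consecutive ones property but is not cross-free. The largest finite price of a family of $k\ge2$ sets has been determined here only to lie between $k$ and $2k+2$.

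## 6 GLUING: HANDLES AND TEETH

The *comb inequality* (see [1, Sections 3 and 5]) states that
$$\mu(\{H,T_1,\dots,T_h\})\ge h-1$$
whenever $h\ge3$ is odd, the teeth $T_j$ are pairwise disjoint, and the handle $H$ meets each tooth without containing it. Many classical inequalities look like combs glued along several teeth, but they often lack the free cities that Theorem 3.1 asks for. For this reason, even clique trees are not all covered by Theorem 7.2 of [1]. When the shared sets are pairwise disjoint, the missing cities can be dealt with.

**THEOREM 6.1** *Let $\mathcal C$ consist of pairwise disjoint sets $T_1,\dots,T_t$, none of them contained in a single support. Set $\beta_j=1$ if $T_j$ includes a free city, and otherwise set $\beta_j=d_j/(d_j-1)$, where $d_j$ is the number of supports that meet $T_j$. For a tour $x$, write*
$$L(x)=\sum_{j=1}^t\beta_j\,\delta_x(T_j)+\sum_{i=1}^m\mathcal F_i\circ x.$$

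*(a) If some free city lies outside all $T_j$, then $L(x)\ge\sum_{i=1}^m\mu(\mathcal H_i)$.*

*(b) If $\mathcal F_1$ consists of a single set $H$ that meets an odd number $h\ge3$ of the sets $T_j$, then $L(x)\ge h-1+\sum_{i=2}^m\mu(\mathcal H_i)$.*

**PROOF.** Let $\Lambda$ be the star whose center $z_0$ is the ground point outside all $T_j$ and whose leaf $z_j$ is the ground point that lies in $T_j$ alone. Ground the tour, route the ground edges along $\Lambda$, and call the resulting closed walk $W$.

Suppose that a leaf $z_j$ is not on $W$. Then $T_j$ includes no free city, and all the edges of the tour at its cities are private. Each of the $d_j$ nonempty sets $V_i\cap T_j$ is therefore left by at least two edges private to $i$, and these edges cross $T_j$. Hence $\delta_x(T_j)\ge2d_j-2$, which gives
$$\delta_x(T_j)+2\le\beta_j\,\delta_x(T_j).$$
Add two copies of $z_0z_j$ to $B$ for each such leaf. The resulting multigraph $W'$ has $\mathcal C\circ W'\le\sum_j\beta_j\delta_x(T_j)$.

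*Case 1: $z_0$ is on $W$, or $O_1\ne\emptyset$.*

An edge $z_0z_j$ belongs to $O_1$ only if $z_j$ has odd degree in $A_1$, in which case $z_j$ is on $W$. Hence $W'+O_1$ is connected and includes all of $\Lambda$, and Lemma 3.1 applies to $W'$. As in (3.3), it yields closed walks $W_i$ with $\sum_i\mathcal H_i\circ W_i\le L(x)$. Lemma 2.1, along with the comb inequality in part (b), gives the conclusion.

*Case 2: $z_0$ is not on $W$, and $O_1=\emptyset$.*

This cannot happen under the hypothesis of (a), and so we are in part (b). Since the tour leaves $H$, some leaf of $\Lambda$ is on $W$. Add two copies of its edge to $W'$ and apply Lemma 3.1. We get closed walks $W_i=A_i+B_i$ with $\sum_i\mathcal H_i\circ W_i\le L(x)+2$. It remains to show that $\mathcal H_1\circ W_1\ge h+1$.

Consider one of the $h$ sets $T_j$ that meet $H$. Since $O_1=\emptyset$, the number of vertical edges of $A_1$ at $z_j$ is even. If it is positive, then these edges contribute at least two crossings of $H$. If it is zero, then $T_j$ is crossed by at least two private edges leaving $H\cap T_j$ and by at least two edges of $B_1$ at $z_j$, so that $\delta_{W_1}(T_j)\ge2$. Summing over these $h$ sets, we obtain $\mathcal H_1\circ W_1\ge2h-2\ge h+1$. □

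Two known classes are special cases. First, let every $\mathcal F_i$ be a single handle $H_i$ that meets an odd number $h_i\ge3$ of teeth. Part (b) gives
$$\sum_i\delta_x(H_i)+\sum_j\beta_j\,\delta_x(T_j)\ge\sum_i(h_i-1).$$
These are the bipartition inequalities of Boyd and Cunningham [3], to whom the coefficients $\beta_j$ are due. They include all the clique tree inequalities [10].

Second, let $H_1\subset\dots\subset H_p$ be nested handles, let $t\ge3$ be odd, and let each of the $t$ teeth meet $H_1$, every $H_{i+1}-H_i$, and $V-H_p$. Take $\mathcal F_1=\{H_1\}$ and $\mathcal F_2=\{V-H_2,\dots,V-H_p\}$. The supports are disjoint, and each tooth has a free city in $H_2-H_1$. Part (b) and induction on $p$ give
$$\sum_i\delta_x(H_i)+\sum_j\delta_x(T_j)\ge p\,(t-1).$$
These are the regular path inequalities of [5]. In both derivations, only the first piece had to be a comb; the other pieces may be replaced with arbitrary hypergraph inequalities that meet the hypotheses of Theorem 6.1.
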